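# Optimal Difference-Based Estimation of Conditional Third Central Moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a third central moment can be estimated when the regression mean is removed inside windows of only $r+1$ consecutive observations. The estimators are built from cubic forms on such windows that are unaffected by polynomial trends of degree $p$. For normal errors, and every $p$ and $r$ for which such an estimator exists, the smallest asymptotic variance is exactly $6\sigma^6/(1-3L)$. Here $L$ is the leverage of the middle point in a polynomial fit of degree $p$ to $2r+1$ equally spaced points. For $p\le1$ we find the minimum and the optimal weights for every error law with six moments. In contrast to variance estimation, one difference sequence does not suffice: for $p\le1$ and normal errors, the best one has twice the minimal excess variance as $r\to\infty$. Under regularity conditions, the same constants govern local linear estimation of the conditional third central moment.

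**Keywords:** Asymptotic variance, conditional third central moment, difference sequence, local linear estimator, undersmoothing.

**AMS Subject Classification:** 62G05, 62G08.

## §1. Introduction

Conditional moments are usually estimated by smoothing powers of residuals. Fang and Yu (2011) did this for the third central moment. They pointed out that the mean has to be undersmoothed, but they also limited the undersmoothing, so that each residual uses a growing number of neighbours. Suppose that the undersmoothing is taken to its end, and only $r+1$ consecutive observations may be used to remove the mean. How much accuracy must be lost, and is cubing a residual still the right thing to do?

For the variance the answer is classical. Hall, Kay and Titterington (1990) showed that the best difference sequence of length $r+1$ has efficiency $1-1/(2r+1)$ under normal errors. Combining several sequences gains nothing there. Sequences that also remove polynomial trends were studied by Dette, Munk and Wagner (1998) and by Dai, Tong and Tong (2022). For the third moment, McCullagh and Pregibon (1987) extended the $k$-statistics of Fisher (1930) to linear models, and Wu, Stute and Zhu (2012) averaged $k$-statistics over disjoint groups. To our knowledge, the optimum for overlapping windows has not been found, even for a locally constant mean.

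We find it for normal errors and trends of every degree $p$. The best efficiency is $1-3L$, where $L$ is the central weight of the smoothing filter of Savitzky and Golay (1964). For $p\le1$ this equals $1-3/(2r+1)$. In that case we also solve the problem for all error laws with six moments. The solution is a weighted incomplete $U$-statistic, a type of statistic going back to Blom (1976). For $r\ge3$ it is strictly better than the cube of any single residual, provided that the errors take more than two values.

The estimators are defined in Section 2, and the results are stated in Section 3. Section 4 discusses the tuning constants and Section 5 gives numerical comparisons. The Appendix contains the proofs.

## §2. Model and Estimator

Given $U=u$, let $X$ have mean $m(u)$, variance $\sigma^2(u)$ and $k$-th central moment $\gamma_k(u)$. The independent observations $(U_i,X_i)$, $i=1,\dots,n$, are labelled so that $U_1\le\dots\le U_n$.

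Fix integers $p\ge0$ and $r\ge1$. Let $\mathcal F_{p,r}$ be the set of cubic forms
$$F(\xi_0,\dots,\xi_r)=\sum_{i,j,k=0}^rF_{ijk}\,\xi_i\xi_j\xi_k,$$
with symmetric coefficients and $\sum_jF_{jjj}=1$, such that
$$F(\xi_0+P(0),\dots,\xi_r+P(r))=F(\xi_0,\dots,\xi_r)\tag{2.1}$$
for every polynomial $P$ of degree at most $p$. For identically distributed independent arguments, such a form is unbiased for the third central moment. If the design is equally spaced, (2.1) removes polynomial trends in $U$. For other designs it removes constants and polynomial trends in the rank.

A difference sequence is a vector $d$ with $\sum_jd_jP(j)=0$ for all these $P$. If $\sum_jd_j^3=1$, we call $(\sum_jd_j\xi_j)^3$ a *single cube*. On an equally spaced design, a rescaled cubed residual from a local polynomial fit is a single cube. By polarization, $\mathcal F_{p,r}$ consists of all normalized linear combinations of cubed differences.

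For $F\in\mathcal F_{p,r}$ put $Y_i=F(X_i,\dots,X_{i+r})$. The estimator $\widehat\gamma_3(u)$ is the value of $a_0$ at the minimum of
$$\sum_{i=1}^{n-r}\{Y_i-a_0-a_1(U_i-u)\}^2K\Big(\frac{U_i-u}{h}\Big).\tag{2.2}$$

Let $\epsilon_i$ be independent copies of a centred variable $\epsilon$ with six moments and variance $\sigma^2>0$. Its third and fourth moments are written $\gamma_3,\gamma_4$. The quantity to be minimized is
$$V(F)=\sum_{|k|\le r}\mathsf{Cov}\{F(\epsilon_0,\dots,\epsilon_r),F(\epsilon_k,\dots,\epsilon_{k+r})\}.\tag{2.3}$$
For identically distributed responses, it is the limit of $n$ times the variance of the average of the $Y_i$.

## §3. Asymptotic Properties

Write $\mu_2=\int t^2K(t)\,\mathrm dt$, $\nu_0=\int K^2(t)\,\mathrm dt$ and $\mathcal U=\{U_1,\dots,U_n\}$. The following conditions are used only in Theorem 3.1.

(C1) The design is a random sample from a continuous positive density $f$ on $[0,1]$, or $U_i=i/n$ and $f\equiv1$.

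(C2) The mean $m$ is Hölder continuous with exponent $\alpha\in(2/5,1]$, and $\gamma_3(\cdot)$ is twice continuously differentiable.

(C3) $\mathsf E(X^k|U=u)$ is continuous in $u$ for $k\le6$.

(C4) $K$ is a symmetric Lipschitz density with compact support, and $h\asymp n^{-1/5}$.

**Theorem 3.1** Fix $F\in\mathcal F_{p,r}$ and $u\in(0,1)$. Under (C1)–(C4),
$$\mathsf E(\widehat\gamma_3(u)|\mathcal U)-\gamma_3(u)=\frac{h^2\mu_2}{2}\gamma_3''(u)+o_p(h^2),\qquad 
\mathsf{Var}(\widehat\gamma_3(u)|\mathcal U)=\frac{\nu_0V_u(F)+o_p(1)}{nhf(u)},$$
where $V_u$ is (2.3) for the law of $X-m(u)$ given $U=u$.

Thus $F$ enters the leading terms only through $V$. To state its minimum, put $q=\lfloor p/2\rfloor+1$. For $r\ge2q$, let $g$ be the polynomial of degree at most $p$ with
$$\sum_{k=-r}^rg(k)P(k)=P(0)\quad\text{whenever }\deg P\le p.\tag{3.1}$$
It is even, so its degree is at most $2q-2$. The number $L=g(0)$ is the leverage of the middle point. In particular,
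$$L=\frac1{2r+1}\quad(p=0,1),\qquad L=\frac{3(3r^2+3r-1)}{(2r-1)(2r+1)(2r+3)}\quad(p=2,3).$$
We also need
$$\omega_0=\mathsf{Var}(\epsilon^3-3\sigma^2\epsilon),\qquad \lambda=\frac{\gamma_4}{\sigma^4}-1+\frac{\gamma_3^2}{\sigma^6}\ \ge0 .$$
Normal errors have $\omega_0=6\sigma^6$ and $\lambda=2$. We call $V-\omega_0$ the excess variance.

**Theorem 3.2** The class $\mathcal F_{p,r}$ is nonempty if and only if $r\ge2q$. In that case $L<1/3$, and there is a form $F^*\in\mathcal F_{p,r}$, depending only on $p$ and $r$, for which the following hold.

(i) For normal errors,
$$\min_{F\in\mathcal F_{p,r}}V(F)=V(F^*)=\frac{6\sigma^6}{1-3L}.\tag{3.2}$$

(ii) For normal errors, (3.2) is also a lower bound for $V(F)$ when $F$ is any square integrable function that satisfies (2.1) and is unbiased for the third central moment under sampling from every law with a bounded density relative to $N(0,\sigma^2)$.

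(iii) For every error law with six moments,
$$\frac{9\lambda L}{1-L}\le\inf_{F\in\mathcal F_{p,r}}\frac{V(F)-\omega_0}{\sigma^6}\le\frac{V(F^*)-\omega_0}{\sigma^6}\le\frac{9\lambda L}{1-L}+\frac{18\max(\lambda,2)L^2}{(1-L)(1-3L)}.$$

For constant and linear trends the minimum in (iii) can be found exactly. Fisher's third $k$-statistic for three observations is
$$k_3(\xi,\xi',\xi'')=\tfrac16(2\xi-\xi'-\xi'')(2\xi'-\xi-\xi'')(2\xi''-\xi-\xi').$$

**Theorem 3.3** Let $p\le1$ and $r\ge2$. For every error law with six moments,
$$\min_{F\in\mathcal F_{p,r}}V(F)=\omega_0+\sigma^6\,\frac{9\lambda^2(r-1)(r-2)+12\lambda(6r-7)+96}{2r(r-1)\{\lambda(r-2)+6\}}.\tag{3.3}$$
For $p=0$ the minimum is attained by
$$F_\lambda=\sum_{a,b\ge1,\ a+b\le r}w_{ab}\,k_3(\xi_0,\xi_a,\xi_{a+b}),\qquad w_{ab}=\frac{3\{\lambda(a+b-2)+4\}}{r(r-1)\{\lambda(r-2)+6\}}.\tag{3.4}$$

**Remark 1** For normal errors, (3.3) equals $\sigma^6\{6+9/(r-1)\}$, and (3.4) weights each triple in proportion to its span $a+b$. The same variance is attained by two one-sided residuals:
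$$\frac{r^2}{2(r^2-1)}\Big\{\Big(\xi_0-\frac1r\sum_{j=1}^r\xi_j\Big)^3+\Big(\xi_r-\frac1r\sum_{j=0}^{r-1}\xi_j\Big)^3\Big\}.\tag{3.5}$$

The next result shows that one residual is not enough.

**Theorem 3.4** Suppose that the errors have six moments.

(i) If $p\le1$, $r\ge3$ and the errors take more than two values, no single cube attains (3.3).

(ii) Fix $p$, and suppose that $\gamma_3=0$ and $\lambda>0$. Let $L'$ be the smallest leverage in a polynomial fit of degree $p$ to $r+1$ equally spaced points. As $r\to\infty$, the infimum of $V-\omega_0$ over single cubes is $9\lambda\sigma^6L'\{1+o(1)\}$. For $p\le1$, its ratio to the minimal excess variance tends to $2$.

**Remark 2** Fang and Yu (2011) state their variance with the constant $\mathsf{Var}(\epsilon^3)$, which is the constant for a known mean. Their second moment bound for $\sum_{i\ne j}\psi_{ij}$, below their (A.5), leaves out the products $\psi_{ij}\psi_{i'j}$, whose means are not zero. These products correspond to the term $-3\sigma^2\epsilon$ in $\omega_0$. We therefore use $\omega_0$ as the benchmark. No result here depends on their theorem.

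## §4. Bandwidth Selection

If $\gamma_3''(u)\ne0$, the leading terms of the mean squared error in Theorem 3.1 are minimized at
$$h=\Big[\frac{\nu_0V_u(F)}{\mu_2^2\{\gamma_3''(u)\}^2f(u)}\Big]^{1/5}n^{-1/5}.$$
The resulting error is proportional to $V_u(F)^{4/5}$, so the forms above remain optimal after $h$ is tuned. Neighbouring $Y_i$ are correlated, and we make no claim for selectors designed for independent responses.

The window length plays the part of the first bandwidth. Under normal errors, efficiency $1-\eta$ relative to $\omega_0$ is attainable exactly when $L\le\eta/3$. With $p\le1$, an efficiency of 90% needs $r\ge15$, whereas $r\ge5$ suffices for the variance with $p=0$.

The weights (3.4) depend on $\lambda$, but estimating it costs nothing to first order. They are an affine combination of the weights for $\lambda=0$ and $\lambda=2$, with a coefficient continuous in $\lambda$. By Theorem 3.1 the two corresponding estimators differ by $O_p(n^{-2/5})$. Hence replacing $\lambda$ by a consistent nonnegative estimate changes $\widehat\gamma_3(u)$ by $o_p(n^{-2/5})$.

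## §5. Numerical Study

Table 1 compares variance constants for normal errors. All entries come from exact formulas. Averaging Fisher's statistic over disjoint blocks of size $r+1$ gives $6\sigma^6(r+1)^2/\{r(r-1)\}$. A single cube gives $6\sigma^6\sum_k(\sum_jd_jd_{j+k})^3$, by (A.3) below. The central residual is the residual at the middle of the window from an unweighted polynomial fit.

Table 1 Variance constants divided by $\sigma^6$

| Estimator | $r=2$ | $r=4$ | $r=6$ | $r=10$ |
|---|---|---|---|---|
| Disjoint blocks, $p=0$ | 27.00 | 12.50 | 9.80 | 8.07 |
| Cubed central residual, $p=1$ | 15.00 | 11.50 | 9.48 | 7.98 |
| Optimal, $p=0,1$ | 15.00 | 9.00 | 7.80 | 7.00 |
| Cubed central residual, $p=3$ | – | 25.67 | 23.49 | 12.65 |
| Optimal, $p=2,3$ | – | 25.67 | 12.62 | 8.86 |

With cubic trends and windows of seven points, the optimal form nearly halves the variance of the cubed central residual.

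## Appendix

**Proof of Theorem 3.1** Write $\widehat\gamma_3(u)=\sum_iW_iY_i$. The local linear weights satisfy $\sum W_i=1$ and $\sum W_i(U_i-u)=0$. Uniformly in $i$,
$$W_i=\frac{1+o_p(1)}{nhf(u)}K\Big(\frac{U_i-u}h\Big);$$
see Fan and Gijbels (1996, Section 3.2). The largest spacing $\Delta$ of the design is $O_p(n^{-1}\log n)$. By (2.1) we may subtract $m(U_i)$ from every argument of $Y_i$. This gives
$$\mathsf E(Y_i|\mathcal U)=\sum_jF_{jjj}\gamma_3(U_{i+j})+O(\Delta^\alpha)=\gamma_3(U_i)+o_p(h^2)$$
uniformly in $i$, and Taylor's formula gives the bias.

Given $\mathcal U$, the covariance of $Y_i$ and $Y_{i+k}$ is zero for $|k|>r$. Otherwise it is a fixed polynomial in conditional moments of order at most six. By (C3) it converges to the $k$-th term of $V_u(F)$, uniformly over the $i$ with $W_i\neq0$. Finally, $\sum_iW_iW_{i+k}=\{\nu_0+o_p(1)\}/\{nhf(u)\}$, since $K$ is Lipschitz and $\Delta/h\to0$ in probability. □

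For the remaining proofs, extend $F_{ijk}$ by zero and define the *array* of $F$ by
$$c(i,j,k)=\sum_{t\in\mathbb Z}F_{i+t,j+t,k+t}.$$
Call a function $c$ on $\mathbb Z^3$ *admissible* if it is symmetric, is invariant under a common shift of its indices, vanishes when two indices differ by more than $r$, and satisfies
$$\sum_ic(i,j,k)P(i)=0\quad\text{for all }j,k\text{ and }\deg P\le p.\tag{A.1}$$
The normalization $\sum F_{jjj}=1$ reads $c(0)=1$.

**Lemma A.1** The admissible functions are exactly the arrays of cubic forms satisfying (2.1). A nonzero one exists only if $r\ge p+1$.

**Proof** Condition (2.1) says that $\sum_iF_{ijk}P(i)=0$, so the array of $F$ is admissible.

Conversely, let $c\ne0$ be admissible. Put $C=\sum c(i,j,k)\zeta_1^i\zeta_2^j\zeta_3^k$, where $\zeta_1\zeta_2\zeta_3=1$ and the sum has one term for each shift class. This is a Laurent polynomial in two variables. By (A.1) and symmetry it is divisible by each $(1-\zeta_l)^{p+1}$. These factors are pairwise coprime, so
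$$C=\{(1-\zeta_1)(1-\zeta_2)(1-\zeta_3)\}^{p+1}\widetilde C,$$
where $\widetilde C$ has symmetric coefficients $\tilde c(i,j,k)$. The largest value of $i-j$ among the exponents is additive under multiplication, and it equals $1$ for the product in braces. So the indices of a nonzero $\tilde c(i,j,k)$ differ by at most $r-p-1$, and in particular $r\ge p+1$. With $D_i=\sum_t(-1)^t\binom{p+1}{t}\xi_{i+t}$, the form $\sum_{\min(i,j,k)=0}\tilde c(i,j,k)D_iD_jD_k$ satisfies (2.1) and has array $c$. □

Through $(x,y,z)=(j-k,k-i,i-j)$, an array is a function on the hexagon
$$\mathcal H=\{(x,y,z)\in\mathbb Z^3:\ x+y+z=0,\ \ |x|,|y|,|z|\le r\}.$$
Norms and inner products of arrays are those of $\ell^2(\mathcal H)$, and $\delta$ is the indicator of the origin. A *row* is a set on which one coordinate is fixed. An admissible array annihilates polynomials of degree at most $p$ along every row.

Call $c$ *reversible* if it is unchanged when all indices change sign. It is then invariant under all permutations of $(x,y,z)$. On a row with $x$ fixed, the polynomials of degree at most $p$ that are symmetric in $y,z$ are the polynomials in $yz$ of degree less than $q$. For reversible arrays, (A.1) is therefore equivalent to
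$$\sum_{y,z:\,(x,y,z)\in\mathcal H}c(x,y,z)\,(yz)^j=0\qquad(0\le x\le r,\ 0\le j<q).\tag{A.2}$$
This condition depends on $p$ only through $q$.

In the original indices put $\beta_k=c(0,0,k)$. Let $A=\sum_{k\ne0}\beta_k^2$, and let $B$ be the sum of $c^2$ over the points of $\mathcal H$ with $xyz\ne0$. If $c(0)=1$, then $\|c\|^2=1+3A+B$.

**Lemma A.2** For $F\in\mathcal F_{p,r}$,
$$V(F)=\omega_0+9\sum_{k\ne0}\{\sigma^2(\gamma_4-\sigma^4)\beta_k^2+\gamma_3^2\beta_k\beta_{-k}\}+6\sigma^6B.\tag{A.3}$$
Hence $V=6\sigma^6\|c\|^2$ for normal errors, and $V=\omega_0+\sigma^6(9\lambda A+6B)$ if $c$ is reversible or $\gamma_3=0$. Averaging $c$ with its reversal does not increase $V$. It strictly decreases $V$ if $c$ is not reversible and the errors take more than two values.

**Proof** By (A.1), $\sum_{k\ne0}\beta_k=-1$. Up to a bounded number of end terms, $\sum_iF(\epsilon_i,\dots,\epsilon_{i+r})$ therefore equals
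$$\sum_i(\epsilon_i^3-3\sigma^2\epsilon_i)+3\sum_{i\ne j}\beta_{j-i}(\epsilon_i^2-\sigma^2)\epsilon_j+6\sum_{i<j<k}c(i,j,k)\epsilon_i\epsilon_j\epsilon_k.$$
Terms with different index sets are uncorrelated, which gives (A.3). If $\bar c$ is the average of $c$ and its reversal, the decrease in $V$ is
$$\tfrac92\{\sigma^2(\gamma_4-\sigma^4)-\gamma_3^2\}\sum_{k\ge1}(\beta_k-\beta_{-k})^2+6\sigma^6\sum_{xyz\ne0}(c-\bar c)^2.$$
The factor in braces is the determinant of the covariance matrix of $(\epsilon,\epsilon^2)$. It is nonnegative, and it vanishes only for two-valued errors. □

The next lemma is the main step. It supplies a correction term that vanishes at the origin, which is why (3.2) is so simple.

**Lemma A.3** Let $r\ge2q$. There is a polynomial $R(x,s)$, odd in $x$ and of degree less than $q$ in $s$, such that
$$R(x,yz)+R(y,zx)+R(z,xy)=0\quad\text{whenever }x+y+z=0,\tag{A.4}$$
and, identically in $x$,
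$$\sum_{t=1}^rR\big(t,x(t-x)\big)\{t(x-t)\}^j=g(x)\,I(j=0)\qquad(0\le j<q).\tag{A.5}$$

**Proof** *Step 1: solutions of (A.4).* Consider the span of the monomials $x^as^j$ with $j<q$ and $a+2j<6q$. It has dimension $5q^2+q$. For a polynomial in this span, the left side of (A.4) is a symmetric polynomial of degree less than $6q$ on the plane $x+y+z=0$. It is thus a combination of the products $(xy+yz+zx)^a(xyz)^b$ with $2a+3b<6q$, of which there are $3q^2+2q$. So the solutions of (A.4) in the span form a space $\mathcal Z$ with
$$\dim\mathcal Z\ge2q^2-q.$$
It splits as $\mathcal Z_+\oplus\mathcal Z_-$ into polynomials even and odd in $x$. Every $Q\in\mathcal Z$ has $Q(0,0)=0$. For $Q\in\mathcal Z_\pm$, (A.4) at $(a,b,-a-b)$ gives
$$Q\big(a,-b(a+b)\big)+Q\big(b,-a(a+b)\big)=\mp Q(a+b,ab).\tag{A.6}$$

*Step 2: the target space.* Let $\mathcal Y$ be the space of $q$-tuples of polynomials in $x$ spanned by
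$$\Big(\{x(t-x)\}^i\{t(x-t)\}^j\Big)_{0\le j<q},\qquad 0\le i<q,\quad t\in\mathbb R.$$
It is also spanned by the coefficients $v_{i,b}$ of $t^b$ in these tuples. By homogeneity, the $j$-th entry of $v_{i,b}$ is a multiple of $x^{2j+e}$, where $e=2i-b$.

For a given $e\ge0$, only the $i$ with $2i\ge e$ occur. For a given $e<0$, only the entries with $2j\ge|e|$ can be nonzero. In both cases the $v_{i,b}$ with this $e$ span at most $(q-\lceil|e|/2\rceil)_+$ dimensions. Summing over $e$ gives
$$\dim\mathcal Y\le q+4\binom q2=2q^2-q.$$
Taking $t=0$ shows that $G=(g,0,\dots,0)$ belongs to $\mathcal Y$.

Define $T_r:\mathcal Z\to\mathcal Y$ by
$$(T_rQ)_j(x)={\sum_{t=0}^r}{}'\,Q\big(t,x(t-x)\big)\{t(x-t)\}^j,$$
where a prime halves the term with index $0$. That term vanishes for $Q\in\mathcal Z_-$. So we have to prove that $G\in T_r\mathcal Z_-$.

*Step 3: large $r$.* For $Q=\sum_j\varphi_j(x)s^j$ and $v\in\mathcal Y$, put $[Q,v]=\sum'_{0\le x\le r}\sum_j\varphi_j(x)v_j(x)$. Then
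$$[Q,T_rR]={\sum_{x=0}^r}{}'\ {\sum_{t=0}^r}{}'\,Q\big(x,t(x-t)\big)R\big(t,x(t-x)\big).$$
Let $Q,R\in\mathcal Z$ have parities $\tau,\tau'\in\{1,-1\}$. Cut the square along its diagonal, giving half of each diagonal term to each side. On the side $x\ge t$ write $t=a$ and $x=a+b$. The summand becomes $Q(a+b,ab)R(a,-b(a+b))$. Average over the exchange of $a$ and $b$, and apply (A.6). Treating the other side in the same way, we obtain
$$[Q,T_rR]=-\frac{\tau+\tau'}2\,S(Q,R),\qquad S(Q,R)=\sum_{a,b\ge0,\ a+b\le r}\rho_{ab}\,Q(a+b,ab)R(a+b,ab).\tag{A.7}$$
Here $\rho_{ab}=1/2$ if $ab=0$, and $\rho_{ab}=1$ otherwise. The origin contributes nothing.

Suppose that $r\ge6q$. A polynomial in $(a,b)$ of degree less than $6q$ that vanishes on this lattice triangle is zero, so $S$ is positive definite on $\mathcal Z$. By (A.7), the form $[Q,T_rR]$ is negative definite on $\mathcal Z_+$ and positive definite on $\mathcal Z_-$, and these subspaces are orthogonal for it. Hence $T_r$ is injective, and by Steps 1 and 2 it is onto $\mathcal Y$. Write $G=T_r(R_++R_-)$ with $R_\pm\in\mathcal Z_\pm$.

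At $(x,-x,0)$, (A.4) gives $2R_+(x,0)=-R_+(0,-x^2)$. So $R_+(x,0)$ is even, has degree at most $2q-2$, and vanishes at $0$. By (3.1), $[R_+,G]=0$. By (A.7) this says that $S(R_+,R_+)=0$. Therefore $R_+=0$ and $G\in T_r\mathcal Z_-$.

*Step 4: all $r\ge2q$.* The coefficients of $T_rQ$ are polynomials in $r$. Those of $g$ are rational in $r$, and their denominator is a Gram determinant that is nonzero at integers $r\ge2q$. By Step 3, $G$ and the images of a fixed basis of $\mathcal Z_-$ are linearly dependent for all large $r$. The minors expressing this vanish identically, so the dependence holds for all $r\ge2q$. It remains to show that $T_r$ is injective on $\mathcal Z_-$ for these $r$.

Let $R\in\mathcal Z_-$ satisfy $T_rR=0$, and put $N=r+1$. Evaluate at $x=N$, pair $t$ with $N-t$, and use (A.6). This gives
$$0=2(T_rR)_j(N)=\sum_{t=1}^rR\big(N,t(N-t)\big)\{t(N-t)\}^j\qquad(0\le j<q).$$
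A linear combination of these equations is $\sum_{t=1}^rR(N,t(N-t))^2=0$. Since $t(N-t)$ takes at least $q$ values, $R(r+1,\cdot)=0$. Thus $T_{r+1}R=T_rR=0$. By induction $R(N,\cdot)=0$ for every integer $N>r$, and so $R=0$. □

**Proof of Theorem 3.2** Suppose that $\mathcal F_{p,r}$ is nonempty. Averaging an array with its reversal gives a reversible one with $c(0)=1$. By (A.2) it is admissible for degree $2q-1$, so $r\ge2q$ by Lemma A.1.

Conversely, let $r\ge2q$. The coefficients of $\{\prod_l(1-\zeta_l)\}^{2q}$ form an admissible array. On the torus $|\zeta_l|=1$, $\zeta_1\zeta_2\zeta_3=1$, the product equals $\sum_l(\bar\zeta_l-\zeta_l)$, which is purely imaginary. Its $2q$-th power has constant sign, and hence a nonzero constant term. So the array can be normalized.

(i) Take $R$ from Lemma A.3 and define on $\mathcal H$
$$\psi=\tfrac12\{R(|x|,yz)+R(|y|,zx)+R(|z|,xy)\},$$
$$c^*=\delta-I(x=0)g(y)-I(y=0)g(z)-I(z=0)g(x)+\psi .$$
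This function is invariant under permutations and under change of sign. Since $R$ is odd in its first argument, $c^*(0)=1-3L$.

We check (A.2). For $0\le x\le r$, use (A.4) to eliminate $R(x,yz)$ from $\psi$. The result is
$$\psi=I(y<0)R(-y,zx)+I(z<0)R(-z,xy).$$
The points of the row with $y<0$ are $(x,-t,t-x)$ for $1\le t\le r$, and those with $z<0$ are their mirror images. By (A.5), the row sum of $\psi\,(yz)^j$ is $2g(x)I(j=0)$. This cancels the contributions of $-I(y=0)g(z)$ and $-I(z=0)g(x)$. The remaining part, $\delta-I(x=0)g(y)$, satisfies (A.2) by (3.1). Hence $c^*$ is admissible.

Each of the six terms of $c^*-\delta$ is a polynomial of degree at most $2q-2\le p$ along all rows in one of the three directions. It is therefore orthogonal to every admissible array. Consequently
$$\langle c,c^*\rangle=c(0)\quad\text{for every admissible }c.$$
Some admissible array has $c(0)=1$, so $c^*\ne0$ and $\|c^*\|^2=1-3L>0$. By the Cauchy–Schwarz inequality, $c(0)=1$ implies $\|c\|^2\ge1/(1-3L)$, with equality for $c=c^*/(1-3L)$. Lemma A.1 provides a form $F^*$ with this array, and Lemma A.2 gives (3.2).

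(ii) Take $\sigma=1$. Perturb the normal density by the factor $1+\theta\phi$, where $\phi$ is bounded with mean zero. Differentiating the unbiasedness identity at $\theta=0$ gives
$$\sum_{j=0}^r\mathsf E\{F\phi(\epsilon_j)\}=\mathsf E\{(\epsilon^3-3\epsilon)\phi(\epsilon)\}.$$
By approximation in $L^2$ this also holds for $\phi(\epsilon)=\epsilon^3-3\epsilon$, when the right side is $6$. So the coefficient tensor of the third Hermite component of $F$ has diagonal sum $1$.

By (2.1), $F$ depends only on the projection of its argument orthogonal to the polynomial vectors. The same is then true of its Hermite components. Hence the array $c$ of the third component is admissible, with $c(0)=1$. That component contributes $6\|c\|^2$ to (2.3). The rest of $F$ is uncorrelated with it at all lags and contributes a nonnegative amount. The bound on $\|c\|^2$ from (i) completes the argument.

(iii) By Lemma A.2 it suffices to consider reversible arrays. By (A.1), $\sum_{k\ne0}\beta_kg(k)=-L$, and by (3.1), $\sum_{0<|k|\le r}g(k)^2=L-L^2$. So $A\ge A_0=L/(1-L)$, which gives the lower bound. For $F^*$ we have $3A+B=3L/(1-3L)$, and hence
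$$3(A-A_0)+B=\frac{6L^2}{(1-L)(1-3L)}.$$
The quantity $9\lambda(A-A_0)+6B$ is at most $3\max(\lambda,2)$ times this. □

**Proof of Theorem 3.3** By Lemmas A.1 and A.2 we may minimize over reversible admissible arrays. By (A.2), these are the same for $p=0$ and $p=1$. In the original indices put $w_{ab}=3c(0,a,a+b)$ for $a,b\ge1$, $a+b\le r$, and let
$$M_k=\sum_{a,b}w_{ab}\{I(a=k)+I(b=k)+I(a+b=k)\}.$$
Condition (A.1) and $c(0)=1$ say that $\beta_k=\beta_{-k}=-M_k/6$ for $k\ge1$, and that $\sum w_{ab}=1$. This is the array of $\sum w_{ab}k_3(\xi_0,\xi_a,\xi_{a+b})$. By Lemma A.2,
$$\frac{V-\omega_0}{\sigma^6}=\frac\lambda2\sum_{k=1}^rM_k^2+4\sum_{a,b}w_{ab}^2.\tag{A.8}$$

Put $Z=r(r-1)\{\lambda(r-2)+6\}/3$. The weights (3.4) are $w(a+b)$, where $w(t)=\{\lambda(t-2)+4\}/Z$, and they sum to one. For them,
$$M_k=(k-1)w(k)+2\sum_{t=k+1}^rw(t)=\frac{\lambda(r-1)(r-2)+4(2r-1-k)}Z.$$
The derivative of (A.8) with respect to $w_{ab}$ is therefore
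$$\lambda(M_a+M_b+M_{a+b})+8w_{ab}=\frac{3\lambda^2(r-1)(r-2)+4\lambda(6r-7)+32}Z.$$
It does not depend on $(a,b)$. So these weights are the unique minimizer of the strictly convex function (A.8) subject to $\sum w_{ab}=1$. By Euler's identity the minimum is half of this derivative, which is (3.3).

To verify Remark 1, take $d_j=I(j=0)-1/(r+1)$. The array of its cube at $(0,a,a+b)$ is $(a+b)/(r+1)^3$. Hence (3.5) has a reversible array with $w_{ab}\propto a+b$. □

**Proof of Theorem 3.4** The array of a single cube is $c(i,j,k)=\sum_td_{i+t}d_{j+t}d_{k+t}$.

(i) By Lemma A.2 and the preceding proof, an optimal array is reversible and is positive at all triples of distinct indices with span at most $r$. Moreover $c(0,j,r)=d_0d_jd_r$ is the same for all $0<j<r$. So $d_1=\dots=d_{r-1}$ and $d_0d_r\ne0$. The equation $\beta_r=\beta_{-r}$ gives $d_0=d_r$, and therefore $d_1>0$. Since $\sum d_j=0$,
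$$c(0,1,r-1)=d_1^2(d_0+d_r)=-(r-1)d_1^3<0.$$
For $r\ge3$ this is a contradiction.

(ii) Here $V-\omega_0=\sigma^6(9\lambda A+6B)$. Let $H$ be the hat matrix on $r+1$ points, and let $\mathbf e_j$ be the $j$-th unit vector. Then $1/(r+1)\le L'\le(p+1)/(r+1)$.

Consider sequences $d=d_j(\mathbf e_j-v)$ with $v_j=0$ and $\|v\|_2\to0$. The normalization gives $d_j\to1$. For $k\ne0$,
$$\beta_k=d_j^3\Big\{-v_{j+k}+\sum_iv_i^2(\mathbf e_j-v)_{i+k}\Big\}.$$
As a sequence in $k$, the last sum has $\ell^2$ norm at most $\|v\|_2^2(1+\|v\|_2)$. Hence
$$A=\{1+o(1)\}\|v\|_2^2.\tag{A.9}$$

For the upper bound, take $d$ proportional to $\mathbf e_j-H\mathbf e_j$, where $H_{jj}=L'$. Then $\|v\|_2^2=L'/(1-L')$ and $\|v\|_1=O(1)$. At distinct indices every term of $c$ contains at least two factors from $v$. So $B^{1/2}=O\{(1+\|v\|_1)\|v\|_2^2\}=O(1/r)$, and the excess variance is $9\lambda\sigma^6L'\{1+o(1)\}$.

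For the lower bound, consider any single cubes with $V-\omega_0\to0$. Then $\|c-\delta\|\to0$. We show that $d$ has one dominant entry, by an argument in the spirit of the linearity test of Blum, Luby and Rubinfeld (1993). Let $\Phi(\theta)=|\sum_jd_j\mathrm e^{\mathrm ij\theta}|$, and give the circle its uniform probability measure. By Parseval's identity,
$$\Phi(\theta)\Phi(\theta')\Phi(\theta+\theta')\to1\quad\text{in }L^2.\tag{A.10}$$
Take five independent uniform angles. Put $l_{ab}=\log\Phi(\theta_a-\theta_b)$ and $J_{abc}=l_{ab}+l_{bc}+l_{ca}$. Each $J_{abc}$ tends to zero in probability, and
$$6l_{12}=2(J_{123}+J_{124}+J_{125}+J_{345})-\sum_{a=1}^2(J_{a34}+J_{a35}+J_{a45}).$$
So $\Phi\to1$ in probability. It follows that $\int\Phi(\theta')^2\Phi(\theta+\theta')^2\,\mathrm d\theta'\ge1-o(1)$ uniformly in $\theta$. Now (A.10) gives $\sum d_j^2=\int\Phi^2\le1+o(1)$.

Since $1=\sum d_j^3\le(\max_jd_j)\sum d_j^2$, one entry $d_j$ tends to $1$, and the sum of squares of the others tends to $0$. Thus (A.9) applies. Also $Hd=0$, so $\|v\|_2^2\ge\|Hv\|_2^2=H_{jj}\ge L'$. This proves the lower bound.

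Finally, for $p\le1$ we have $L'\sim1/r$, while the excess variance in (3.3) is asymptotic to $9\lambda\sigma^6/(2r)$. □
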